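# What Narrow Multi-modal Fusion Loses, at Any Depth (Exactly)

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) explain the advantage of multi-modal learning through the quality of a latent representation. Their guarantee that more modalities improve this quality concerns a linear model whose latent space is as large as its input. An encoder that wide is lossless on every subset of the modalities at once.

*How much is lost when one narrow model has to serve every subset?*

We answer this for $K$ Gaussian modalities whose covariance has condition number at most $\kappa$. If each modality contributes $K^\alpha$ bits to the representation, with $\alpha>0$ not an integer, then the minimax loss of latent representation quality converges to
$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2\lceil\alpha\rceil}\qquad\text{as }K\to\infty .$$
The lower bound holds for nonlinear fusion networks of any depth, provided each modality's branch receives $o(K)$ bits from the rest of the network. A quantized linear encoder with no feedback attains it, while $K$ bits of feedback remove the loss. For independently missing modalities, we find the exact geometric rate at every missing probability.

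## 1 Introduction

Huang et al. [1] model a multi-modal predictor as an encoder $g$ followed by a head $h$. They measure the encoder by its latent representation quality $\eta(g)$, the excess risk of the best head placed on it. Their Proposition 1 shows that an extra modality cannot worsen $\eta$ in a linear model, under the hypothesis that the latent dimension $n$ equals the input dimension $d$.

An invertible encoder discards nothing, and this remains true when some modalities are masked out. So a single encoder with $n=d$ is optimal for all $2^K$ subsets of modalities. We ask how far the width can be reduced while approximately keeping this property. The difficulty is that what one modality should report depends on which others are present.

There are two natural resources to spend:

- **(Width)** How does the loss fall as each modality is allowed to report more?
- **(Depth)** Can many rounds of cross-modal exchange, as in bottleneck attention [4], replace width?

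Write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove three results.

- A linear encoder of width $O(K^{t-1})$ loses at most $\rho^{2t}$ on every subset, whatever the input dimension.
- This is optimal, including the constant. On an explicit distribution, every fusion network with width $o(K^t)$ and feedback $o(K)$ loses at least $\rho^{2t}-o(1)$ on some subset. Depth and nonlinearity are unrestricted.
- If each modality is present independently with probability $p$, the same holds on average, up to constant factors, with an explicit $\rho_p$ in place of $\rho$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the theorems, and Section 5 evaluates them numerically. Sections 6 and 7 give limitations and conclusions. All proofs are in Appendix A.

## 2 Related Work

**Theory of Multi-modal Learning.** Earlier theory studies generalization [1, 2] and failures of joint training [3]. Our obstruction holds even when the distribution is known, so it applies to every training method and sample size.

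**Prediction with Missing Values.** The closest upper bounds come from this area. NeuMiss [5] approximates the optimal coefficients for each missing pattern by a Neumann series, with error decaying like $(1-1/\kappa)^{2t}$ at order $t$. Bertsimas et al. [6] study coefficients that are polynomials in the missingness indicators. Our encoders use this idea. Ayme et al. [7] give minimax rates in the sample size.

Classical Chebyshev iteration [8] would give $4\rho^{2t}$ in Theorem 1, and the ratio $\rho$ also governs the Eyre–Milton scheme for composite media [9]. Theorem 1 removes the factor 4. Our main contribution is the converse, which shows that no fusion network with small feedback beats these polynomial rules.

**Distributed Estimation.** Roy and Vetterli [10] study linear compression for a fixed set of sensors. Robust distributed source coding [11, 12] allows sensors to fail and studies the resulting rate–distortion trade-off. We know of no earlier result that determines the minimax loss at a given polynomial width, with or without feedback.

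**Lower Bound Techniques.** Our example contains a hidden chain, in the spirit of the tridiagonal hard instances for first-order optimization [13]. Each link adds a tensor factor that depends on the observed subset. This was suggested by the simulation of quantum query algorithms by span programs (see [14]). Lemma 3 is an asymmetric tensor version of the Gap-Hamming lower bound [15]. It follows an idea of Vidick [16] and Sherstov [17]: a large set remains spread out in most directions.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. We set $N_t=\sum_{j<t}\binom Kj$.

## 3 The Shared Fusion Formulation

The input $x=(x^{(1)},\dots,x^{(K)})\in\mathbb R^d$ has $K$ modalities of arbitrary finite dimensions. For $\mathcal M\subseteq[K]$, let $P_{\mathcal M}$ set the modalities outside $\mathcal M$ to zero, and put $x_{\mathcal M}=P_{\mathcal M}x$. We use the squared loss. Following [1], the latent representation quality of $g$ is
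$$\eta(g)=\inf_h \mathbb E\big(y-h(g(x))\big)^2-\mathbb E\big(y-\mathbb E[y\mid x]\big)^2 .$$
Here $h$ ranges over all measurable maps. For Gaussian data and linear $g$, the best head is linear, as in [1]. Let $\eta^\star_{\mathcal M}$ be the quality of the uncompressed representation $x_{\mathcal M}$.

We consider two ways for one model to produce a representation $g_{\mathcal M}$ for every $\mathcal M$. In both, the head may be chosen separately for each $\mathcal M$.

**Linear Encoders.** A linear encoder of *width* $n$ is a matrix $A\in\mathbb R^{d\times n}$, with $g_{\mathcal M}(x)=A^\top P_{\mathcal M}x$. This is the linear model of [1] combined with the masking in its Assumption 3.

**Fusion Networks.** A fusion network has a central module and one branch per modality. Branch $i$ sees $x^{(i)}$, and the module sees $\mathcal M$. They exchange bits on a fixed schedule with any number of rounds, and absent branches are skipped. Each bit is an arbitrary measurable function of the sender's input and the bits the sender has received.

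The network has *width* $n$ and *feedback* $b$ if each branch sends at most $n$ bits and receives at most $b$ bits in total. The representation $g_{\mathcal M}(x)$ is everything the module receives.

**Example.** Late fusion has $b=0$. In a finite-precision bottleneck transformer [4], $b$ counts the bits of the shared tokens that a branch reads, summed over layers.

**Why Count Bits?** An unrestricted nonlinear encoder can pack its whole input into one real number, so some limit on precision is needed. Our bounds for linear encoders assume no such limit.

## 4 Main Results

Fix $\kappa>1$.

**Assumption 1.** The pair $(x,y)$ is centered and jointly Gaussian, $\mathbb Ey^2\le1$, and the covariance $\Sigma$ of $x$ satisfies $I\preceq\Sigma\preceq\kappa I$.

Each modality may first be transformed by its own invertible linear map. Thus $\kappa$ only has to account for correlation across modalities.

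**Definition 1.** The *representation gap* on $\mathcal M$ is
$$\Delta_{\mathcal M}=\eta(g_{\mathcal M})-\eta^\star_{\mathcal M}=\inf_h\mathbb E\big(\mathbb E[y\mid x_{\mathcal M}]-h(g_{\mathcal M}(x))\big)^2 .$$

### 4.1 Upper Bound for Linear Encoders

**Theorem 1.** Under Assumption 1, for every integer $t\ge1$ there is a linear encoder of width $N_t$ such that
$$\Delta_{\mathcal M}\le\rho^{2t}\qquad\text{for all }\mathcal M\subseteq[K].$$

**Remark.** If $\mathcal N\subseteq\mathcal M$, then $\eta^\star_{\mathcal M}\le\eta^\star_{\mathcal N}$. This encoder therefore satisfies $\eta(g_{\mathcal M})-\eta(g_{\mathcal N})\le\rho^{2t}$ for all nested pairs. This is an approximate, population-level form of Proposition 1 of [1], at a width independent of $d$.

### 4.2 Matching Lower Bound at Any Depth

**Theorem 2.** Let $t\ge1$ be an integer, let $k\ge2$ be even, and let $K\ge(t+1)k$. There is a distribution satisfying Assumption 1 on which every fusion network of width $n$ and feedback $b$ has
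$$\max_{\mathcal M}\Delta_{\mathcal M}\ \ge\ \rho^{2t}(1-\kappa\delta),\qquad \delta=2\sqrt{\frac{n}{(k/2)^t}}+4\sqrt{\frac{t(b+1)}{k}} .\tag{1}$$
The same bound, with $b=0$, holds for every linear encoder of width $n$.

**Remark.** In this example, adding one group of modalities to a set $\mathcal N$ lowers the Bayes risk by exactly $\rho^{2t}$. A narrow network given the extra group does essentially no better than the Bayes predictor on $\mathcal N$. Every modality has dimension at most $k^t$. So with small feedback, recovering a fixed share of the gain takes width proportional to the largest input dimension.

Let $\mathcal E_K(n,b)=\sup\inf\max_{\mathcal M}\Delta_{\mathcal M}$. The supremum is over distributions satisfying Assumption 1, and the infimum is over networks of width $n$ and feedback $b$. Define $\mathcal E^{\rm lin}_K(n)$ in the same way for linear encoders.

**Corollary 1.** Let $\alpha>0$ be a non-integer and $n=\lfloor K^\alpha\rfloor$. As $K\to\infty$,
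$$\mathcal E^{\rm lin}_K(n)\to\rho^{2\lceil\alpha\rceil},\qquad 
\mathcal E_K(n,b)\to\begin{cases}\rho^{2\lceil\alpha\rceil}&\text{if } b=o(K),\\ 0&\text{if } b\ge K.\end{cases}$$
Moreover, fix $\varepsilon$ with $\rho^{2t+2}\le\varepsilon<\rho^{2t}$ for an integer $t\ge1$. Then the least $n$ with $\mathcal E_K^{\rm lin}(n)\le\varepsilon$ is $\Theta(K^t)$.

**Remark.** For large $\kappa$, the exponent $t$ is about $\frac14\sqrt\kappa\ln(1/\varepsilon)$. In particular, no fixed polynomial width suffices for all accuracies.

**Principle.** *In the worst case, cross-modal exchange cannot replace width until each branch receives, up to a constant factor, enough bits to list the modalities that are present.*

### 4.3 Independently Missing Modalities

Now let each modality be present with probability $p\in(0,1)$, independently of the others and of the data. Put $q=1-p$, and define $\rho_p\in(0,1)$ by
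$$\frac{2\rho_p}{1-\rho_p^2}=\sqrt{pq}\;\frac{\kappa-1}{\sqrt\kappa}.\tag{2}$$

**Theorem 3.** There is $c_0=c_0(p,\kappa)>0$ such that the following hold for every integer $t\ge1$.

1. Under Assumption 1, some linear encoder of width $N_t$ has $\mathbb E_{\mathcal M}\Delta_{\mathcal M}\le\kappa\rho_p^{2t}$.
2. There are distributions satisfying Assumption 1, one for each large $K$, on which any fusion networks with $n=o(K^t)$ and $b=o(K)$ have
$$\liminf_{K\to\infty}\ \mathbb E_{\mathcal M}\Delta_{\mathcal M}\ge c_0\,\rho_p^{2t}.$$
The same holds for linear encoders of width $o(K^t)$.

**Remark.** For a small average gap $\varepsilon$, the optimal exponent of $K$ is therefore
$$\frac{\ln(1/\varepsilon)}{2\ln(1/\rho_p)}+O_{p,\kappa}(1).$$
Since $\rho_{1/2}=\rho$, a uniformly random subset has the same rate as the worst subset.

## 5 Numerical Illustration

The table evaluates the formulas above; it does not report experiments. The three middle columns give the limiting worst-case gap at width $K^\alpha$ and feedback $o(K)$. The last column gives the geometric rate of the average gap when 10% of the modalities are missing.

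| $\kappa$ | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $\rho_{0.9}^2$ |
|---|---|---|---|---|
| 9 | 0.250 | 0.063 | 0.016 | 0.123 |
| 100 | 0.669 | 0.448 | 0.300 | 0.516 |

## 6 Discussion

The lower bounds concern one model shared across subsets. Theorems 1 and 2 of [1] train a new encoder for each subset. In our terms this gives every branch the set $\mathcal M$, so there is no conflict with those results.

Our limits are worst-case over distributions and take $K\to\infty$ with $\kappa$ and $t$ fixed. They say little about two or three modalities. The upper bounds use only second moments, so they also hold for non-Gaussian data when the heads and the benchmark are linear. We have not determined the limit at integer $\alpha$, or at feedback $\theta K$ with $0<\theta<1$.

## 7 Conclusion

The full latent width assumed in [1] can be replaced by a width polynomial in the number of modalities. Each extra power of $K$ multiplies the limiting worst-case gap by exactly $\rho^2$. Neither nonlinearity nor depth improves this trade-off while the feedback to each modality is $o(K)$ bits.

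## Appendix A: Proof of Main Results

Write $\mathbb E[y\mid x]=\beta^{\star\top}x$ and $\mathbb E[y\mid x_{\mathcal M}]=\beta_{\mathcal M}^\top x$, with $\beta_{\mathcal M}$ supported on $\mathcal M$. Then $\|\beta^\star\|_\Sigma\le1$.

Both upper bounds use the following observation. Let $f(\mathcal M)\in\mathbb R^d$ be a polynomial of degree less than $t$ in the indicators $m_i=\mathbf 1\{i\in\mathcal M\}$. Take its $N_t$ multilinear coefficients as the columns of $A$. Then $(P_{\mathcal M}f(\mathcal M))^\top x$ is a linear function of $A^\top P_{\mathcal M}x$, so
$$\Delta_{\mathcal M}\le\|\beta_{\mathcal M}-P_{\mathcal M}f(\mathcal M)\|_\Sigma^2 .\tag{3}$$

### A.1 Proof of Theorem 1

Let $\mathsf T_t$ and $\mathsf U_{t-1}$ be the Chebyshev polynomials of the first and second kind. With $\omega(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$, set
$$\pi_0(\lambda)=\rho^t\,\mathsf T_t(\omega(\lambda)),\qquad \pi_1(\lambda)=\rho^t\,\frac{2\sqrt\kappa}{\kappa-1}\,\mathsf U_{t-1}(\omega(\lambda)).$$
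The identity $\mathsf T_t^2+(1-\omega^2)\mathsf U_{t-1}^2=1$ gives
$$\pi_0(\lambda)^2+\frac{(\kappa-\lambda)(\lambda-1)}{\kappa}\,\pi_1(\lambda)^2=\rho^{2t}.\tag{4}$$
For $\vartheta=\ln(1/\rho)$ we have $\cosh\vartheta=\omega(0)$ and $\sinh\vartheta=2\sqrt\kappa/(\kappa-1)$. Hence $\pi_0(0)+\pi_1(0)=\rho^t(\cosh t\vartheta+\sinh t\vartheta)=1$. It follows that $\pi_2=(1-\pi_0-\pi_1)/\lambda$ is a polynomial of degree less than $t$. Define
$$f(\mathcal M)=\pi_1(\Sigma P_{\mathcal M})\beta^\star+\pi_2(\Sigma P_{\mathcal M})\Sigma\beta^\star ,$$
which has degree less than $t$ in the $m_i$.

The empty set has gap zero, so fix $\mathcal M\ne\emptyset$. List the observed coordinates first and write
$$\Sigma=\begin{pmatrix}\Gamma&B\\B^\top&\Gamma'\end{pmatrix},\quad \beta^\star=\begin{pmatrix}\beta'\\\beta''\end{pmatrix},\quad S=\Gamma'-B^\top\Gamma^{-1}B,\quad H=\Gamma^{-1/2}BS^{-1/2}.$$
If $\mathcal M=[K]$, the terms involving the second block are absent. On the observed coordinates, $\beta_{\mathcal M}=\beta'+\Gamma^{-1}B\beta''$, and
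$$\|\Gamma^{1/2}\beta_{\mathcal M}\|^2+\|S^{1/2}\beta''\|^2=\|\beta^\star\|_\Sigma^2\le1.\tag{5}$$
The observed block of $\Sigma^{-1}$ is $\Gamma^{-1/2}(I+HH^\top)\Gamma^{-1/2}$. Assumption 1 implies $\kappa\Sigma^{-1}\preceq(\kappa+1)I-\Sigma$. Restricting this inequality to the observed block gives
$$HH^\top\preceq(\kappa I-\Gamma)(\Gamma-I)/\kappa.\tag{6}$$

On the observed coordinates, $P_{\mathcal M}f(\mathcal M)=\pi_1(\Gamma)\beta'+\pi_2(\Gamma)\Gamma\beta_{\mathcal M}$. Therefore
$$\Gamma^{1/2}\big(\beta_{\mathcal M}-P_{\mathcal M}f(\mathcal M)\big)=\begin{pmatrix}\pi_0(\Gamma)&\pi_1(\Gamma)H\end{pmatrix}\begin{pmatrix}\Gamma^{1/2}\beta_{\mathcal M}\\S^{1/2}\beta''\end{pmatrix}.$$
By (4) and (6), the block row times its transpose is at most $\rho^{2t}I$. Now (5) and (3) finish the proof. ∎

### A.2 Proof of Theorem 2

**The distribution.** Choose $a,c,w>0$ with $a+c=\kappa+1$ and $ac-w^2=\kappa$. Then $\Sigma_0=\begin{pmatrix}a&w\\w&c\end{pmatrix}$ has eigenvalues $1$ and $\kappa$. Put $\nu^2=c-w^2/a=\kappa/a\in[1,\kappa]$.

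Let $e=\mathbf 1/\sqrt k\in\mathbb R^k$, $W=e^\perp$ and $W_j=W^{\otimes j}$, with $W_0=\mathbb R$. Draw the following independent centered Gaussians:

- $y$ of variance 1, and set $V_0=\kappa^{1/4}y$;
- pairs $(U_j,V_j)\in W_j\times W_j$ with covariance $\Sigma_0\otimes I$, for $1\le j\le t$;
- $U_{t+1}\in W_{t+1}$ with covariance $\nu^2I$.

There are $t+1$ groups of $k$ modalities. The data of group $j$ is
$$x_j=V_{j-1}\otimes e+U_j\ \in\ W_{j-1}\otimes\mathbb R^k,$$
and its $i$-th modality is the $i$-th slice $x_{j,i}\in W_{j-1}$. Any spare modalities are independent standard Gaussian scalars.

The map $(V_0,U_1,V_1,\dots,U_{t+1})\mapsto(x_1,\dots,x_{t+1})$ is a bijective linear isometry. So the spectrum of $\Sigma$ lies in $\{1,\sqrt\kappa,\nu^2,\kappa\}$, and Assumption 1 holds.

Let $L$ consist of $V_0,\dots,V_{t-1}$, $U_1,\dots,U_t$ and the spare modalities. It determines all modalities outside the last group. The vectors $V_t-(w/a)U_t$ and $U_{t+1}$ each have covariance $\nu^2I$, and they are independent of each other and of $L$. Hence
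$$x_{t+1,i}=\frac{w}{a\sqrt k}\,U_t+\nu\,\xi_i,\tag{7}$$
where $\xi_1,\dots,\xi_k$ are independent standard Gaussians in $W_t$, independent of $L$.

**Reduction to a scalar chain.** Let $M_j\subseteq[k]$ be the observed part of group $j$, and put $p_j=|M_j|/k$ and $q_j=1-p_j$. Call $\mathcal M$ *regular* if $0<p_j<1$ for $j\le t$ and $p_{t+1}>0$. Let $\mathcal N$ be $\mathcal M$ without the last group, and let
$$G(\mathcal M)=\eta^\star_{\mathcal N}-\eta^\star_{\mathcal M}$$
be the gain that this group offers.

For regular $\mathcal M$, write
$$e_j:=\mathbf 1_{M_j}/\sqrt{|M_j|}=\sqrt{p_j}\,e+\sqrt{q_j}\,z_j ,$$
where $z_j\in W$ is a unit vector. If $q_{t+1}=0$, take $z_{t+1}=0$ instead. Put $v_0=1$ and $v_j=z_1\otimes\dots\otimes z_j$. Define $\bar U_j=\langle U_j,v_j\rangle$, $\bar V_j=\langle V_j,v_j\rangle$, and the observed scalars
$$X_j=\langle x_j,v_{j-1}\otimes e_j\rangle=\sqrt{p_j}\,\bar V_{j-1}+\sqrt{q_j}\,\bar U_j .$$

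**Lemma 1.** Let $\mathcal M$ be regular. For the barred variables, conditioning on $x_{\mathcal M}$ is equivalent to conditioning on $X_1,\dots,X_{t+1}$, and conditioning on $x_{\mathcal N}$ is equivalent to conditioning on $X_1,\dots,X_t$. In each case the conditional variance of $y$ is $s_1/(\sqrt\kappa+s_1)$, where
$$s_j=\frac{q_j}{p_j}\,\phi(s_{j+1})\quad(1\le j\le t),\qquad \phi(s)=\frac{as+\kappa}{s+c}.$$
The terminal value is $s_{t+1}=\nu^2q_{t+1}/p_{t+1}$ for $\mathcal M$, and $s_{t+1}=\infty$ for $\mathcal N$.

*Proof.* Besides $X_j$, group $j$ reveals the values $\langle x_j,f\rangle$ for $f\in W_{j-1}\otimes\mathbb R^{M_j}$ orthogonal to $v_{j-1}\otimes e_j$. Both $e$ and $z_j$ are constant on $M_j$, so such an $f$ is orthogonal to $v_{j-1}\otimes e$ and to $v_j$. These values therefore depend only on the components of the $U_l,V_l$ orthogonal to $v_l$. Those components are jointly independent of the barred variables, which proves the first claim.

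Let $s_j$ be $q_j/p_j$ times the variance of $\bar U_j$ given the available $X_l$ with $l>j$. The collection $(\bar U_j,X_{j+1},\dots)$ is independent of $(\bar U_{j-1},\bar V_{j-1})$. For that pair, observing $X_j,X_{j+1},\dots$ thus amounts to observing $\bar V_{j-1}$ in independent Gaussian noise of variance $s_j$.

For $j\ge2$, this leaves $\bar U_{j-1}$ with variance $a-w^2/(c+s_j)=\phi(s_j)$. For $j=1$, it leaves $y=\kappa^{-1/4}\bar V_0$ with the stated variance. Without $X_{t+1}$, the variable $\bar U_t$ keeps its variance $a=\phi(\infty)$. ∎

**What the last group conveys.** Fix $\mathcal M$. For a network, let $Z=g_{\mathcal M}(x)$. For a linear encoder with blocks $A_i$, let $Z=(A_i^\top x^{(i)})_{i\in\mathcal M}$, which determines $g_{\mathcal M}(x)$. For $i\in M_{t+1}$, put $C_i=\operatorname{Cov}(\xi_i\mid L,Z)$.

In both cases these $\xi_i$ are conditionally independent given $(L,Z)$:

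- For a linear encoder, given $L$, the value $Z$ reveals a fixed linear image of each $\xi_i$. Hence $I-C_i$ is an orthogonal projection of rank at most $n$ that does not depend on $\mathcal M$.
- For a network, $Z$ and $\mathcal M$ determine the string $\tau_i$ of bits exchanged with branch $i$ of the last group. Given $L$, let $B_i(\tau)$ be the set of $\xi_i$ for which the branch, fed the incoming bits of $\tau$, emits the outgoing bits of $\tau$. This set does not depend on $\mathcal M$. By induction along the schedule, an attainable value of $Z$ occurs exactly when $\xi_i\in B_i(\tau_i)$ for every $i\in M_{t+1}$. This is a product event, and $C_i$ is the covariance of a standard Gaussian conditioned on $B_i(\tau_i)$.

Define
$$u=\bigotimes_{j=1}^t\frac{2}{\sqrt k}\big(\mathbf 1_{M_j}-p_j\mathbf 1\big),\qquad 
\mathcal I(\mathcal M)=\frac1{|M_{t+1}|}\sum_{i\in M_{t+1}}\mathbb E\big[u^\top(I-C_i)u\big],$$
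with $\mathcal I=0$ if $M_{t+1}=\emptyset$. For regular $\mathcal M$ we have $u=v_t\prod_{j\le t}2\sqrt{p_jq_j}$. For all other $\mathcal M$ we have $\mathcal I(\mathcal M)=0$.

**Lemma 2.** For regular $\mathcal M$, we have $\mathcal I(\mathcal M)\ge0$ and
$$\Delta_{\mathcal M}\ge G(\mathcal M)\big(1-\kappa\,\mathcal I(\mathcal M)/\|u\|^2\big).$$

*Proof.* Let $D=X_{t+1}-\mathbb E[X_{t+1}\mid X_1,\dots,X_t]$ and $\sigma^2=\operatorname{Var}D\le\kappa$. By Lemma 1, $\mathbb E[y\mid x_{\mathcal M}]-\mathbb E[y\mid x_{\mathcal N}]$ is a multiple of $D$, and its variance is $G(\mathcal M)$. Giving the head both $x_{\mathcal N}$ and $Z$ can only help, so
$$\Delta_{\mathcal M}\ge G(\mathcal M)\Big(1-\sigma^{-2}\,\mathbb E\big[\mathbb E[D\mid x_{\mathcal N},Z]^2\big]\Big).\tag{8}$$

Let $\bar\xi=|M_{t+1}|^{-1/2}\sum_{i\in M_{t+1}}\langle\xi_i,v_t\rangle$. By (7),
$$X_{t+1}=(w/a)\sqrt{p_{t+1}}\,\bar U_t+\nu\bar\xi .$$
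So $\bar\xi$ is a linear combination of barred variables, is independent of $X_1,\dots,X_t$, and has covariance $\nu$ with $D$. Lemma 1 then gives $\mathbb E[\bar\xi\mid x_{\mathcal M}]=\nu D/\sigma^2$. By the tower property, Jensen's inequality and $\nu\ge1$,
$$\sigma^{-2}\,\mathbb E\big[\mathbb E[D\mid x_{\mathcal N},Z]^2\big]=\frac{\sigma^2}{\nu^2}\,\mathbb E\big[\mathbb E[\bar\xi\mid x_{\mathcal N},Z]^2\big]\le\kappa\,\mathbb E\big[\mathbb E[\bar\xi\mid L,Z]^2\big].$$
By the law of total variance and conditional independence,
$$\mathbb E\big[\mathbb E[\bar\xi\mid L,Z]^2\big]=1-\frac1{|M_{t+1}|}\sum_{i\in M_{t+1}}\mathbb E[v_t^\top C_iv_t]=\frac{\mathcal I(\mathcal M)}{\|u\|^2}.$$
This shows $\mathcal I(\mathcal M)\ge0$. Substituting into (8) proves the bound. ∎

**Interaction does not help.** We use the following result [18, Theorem 6.10]. If $\epsilon\in[0,1]^N$ has independent coordinates, and $f:[0,1]^N\to\mathbb R$ is convex in each coordinate and $\Lambda$-Lipschitz, then
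$$\Pr\big(f(\epsilon)>\mathbb Ef+\Lambda s\big)\le e^{-s^2/2}\qquad(s>0).$$
For an event $\mathcal A$ of positive probability, this gives
$$\mathbb E[(f-\mathbb Ef)_+^2\mid\mathcal A]\le\Lambda^2\int_0^\infty\min\{1,e^{-s/2}/\Pr(\mathcal A)\}\,ds .$$
Evaluating the integral and applying Jensen's inequality,
$$\mathbb E[f\mid\mathcal A]\le\mathbb Ef+\Lambda\sqrt{2+2\ln(1/\Pr(\mathcal A))}.\tag{9}$$

**Lemma 3.** Alice holds independent bits $\epsilon\in\{0,1\}^N$, and Bob holds an independent standard Gaussian vector $\xi$. Let $u$ map $[0,1]^N$ into the unit ball of Bob's space. Suppose that $u$ is affine in each coordinate, is $\Lambda$-Lipschitz, and satisfies $\mathbb E[u(\epsilon)u(\epsilon)^\top]\preceq\lambda I$.

The two run a deterministic protocol on a fixed schedule, in which Alice sends at most $b$ bits and Bob at most $n$. If $\tau$ is the transcript and $C_\tau=\operatorname{Cov}(\xi\mid\tau)$, then
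$$\mathbb E\big[u(\epsilon)^\top(I-C_\tau)u(\epsilon)\big]\le2\sqrt{\lambda n}+\Lambda\sqrt{2(b+1)} .$$

*Proof.* The inputs that produce $\tau$ form a rectangle $\mathcal A_\tau\times\mathcal B_\tau$. For fixed $\xi$ there are at most $2^b$ attainable transcripts, with probabilities $\Pr(\mathcal A_\tau)$. Bounding their entropy gives $\mathbb E\ln(1/\Pr(\mathcal A_\tau))\le b$. Symmetrically, $\mathbb E\ln(1/\Pr(\mathcal B_\tau))\le n$.

Let $c_l$ be the eigenvalues of $C_\tau$, and let $F_\tau$ be the positive part of $I-C_\tau$. Then $0\preceq F_\tau\preceq I$. The relative entropy of the law of $\xi$ given $\mathcal B_\tau$, with respect to the standard Gaussian, is $\ln(1/\Pr(\mathcal B_\tau))$. Gaussians maximize entropy at a given covariance, so
$$\ln\frac1{\Pr(\mathcal B_\tau)}\ge\frac12\sum_l(c_l-1-\ln c_l)\ge\frac14\sum_l(1-c_l)_+^2=\frac14\operatorname{tr}F_\tau^2 .$$
Hence $\mathbb E\operatorname{tr}F_\tau^2\le4n$.

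For fixed $\tau$, the function $\epsilon\mapsto\|F_\tau u(\epsilon)\|$ is convex in each coordinate and $\Lambda$-Lipschitz. Its unconditional mean is at most $\sqrt{\lambda\operatorname{tr}F_\tau^2}$. Given $\tau$, the bits $\epsilon$ have their original law conditioned on $\mathcal A_\tau$. Since $u^\top(I-C_\tau)u\le\|F_\tau u\|$, inequality (9) gives
$$\mathbb E\big[u^\top(I-C_\tau)u\mid\tau\big]\le\sqrt{\lambda\operatorname{tr}F_\tau^2}+\Lambda\sqrt{2+2\ln(1/\Pr(\mathcal A_\tau))}.$$
Average over $\tau$ and use concavity of the square root. ∎

We apply this to two laws of $\mathcal M$, both independent of the data:

- *The paired law.* Split each group $j\le t$ into $k/2$ pairs, and keep one modality from each pair according to an independent fair bit. Keep all other modalities.
- *The independent law.* Keep each modality independently with probability $p$.

**Lemma 4.** Under either law, $\mathbb E_{\mathcal M}\,\mathcal I(\mathcal M)\le\delta$, with $\delta$ as in (1).

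*Proof.* Let $\epsilon$ be the independent bits that determine $M_1,\dots,M_t$. Each tensor factor of $u$ is an affine function of its own group's bits. Under either law, it has norm at most 1 on the solid cube, is $\sqrt{8/k}$-Lipschitz, and has second-moment matrix at most $(2/k)I$.

Replacing the factors one at a time and applying Cauchy–Schwarz shows that $u$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt{8t/k}$. Independence of the factors gives $\lambda=(2/k)^t$.

For a linear encoder, each $I-C_i$ is a fixed projection of rank at most $n$. Hence $\mathbb E\mathcal I\le\min\{1,\lambda n\}\le\delta$.

For a network, condition on the part of $\mathcal M$ outside the first $t$ groups, and fix $i\in M_{t+1}$. Condition also on $L$ and on all $\xi_l$ with $l\ne i$. Only $\epsilon$ and $\xi_i$ remain random, and they are independent. Let Bob run branch $i$, and let Alice simulate the module and all other branches. Their transcript is $\tau_i$, and Bob's side of its rectangle is $B_i(\tau_i)$. Thus $C_{\tau_i}=C_i$, and Lemma 3 bounds the conditional mean of $u^\top(I-C_i)u$ by $\delta$. Averaging proves the claim. ∎

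**Completing the proof of Theorem 2.** Take $a=c=(\kappa+1)/2$ and $w=(\kappa-1)/2$, and use the paired law. Every $\mathcal M$ in its support is regular, with $\|u\|=1$, $p_j=1/2$ for $j\le t$, and $p_{t+1}=1$.

Put $\psi(s)=(s-\sqrt\kappa)/(s+\sqrt\kappa)$. Direct substitution gives
$$\psi(\phi(s))=\frac{a-\sqrt\kappa}{a+\sqrt\kappa}\,\psi(s)=\rho^2\psi(s),\qquad \frac{s}{\sqrt\kappa+s}=\frac{1+\psi(s)}2 .$$
The terminal values in Lemma 1 are $\infty$ and $0$, at which $\psi$ equals $1$ and $-1$. So the conditional variance of $y$ is $(1+\rho^{2t})/2$ on $\mathcal N$ and $(1-\rho^{2t})/2$ on $\mathcal M$. Hence $G(\mathcal M)=\rho^{2t}$. Lemmas 2 and 4 now give $\mathbb E_{\mathcal M}\Delta_{\mathcal M}\ge\rho^{2t}(1-\kappa\delta)$, which implies (1). ∎

### A.3 Proof of Corollary 1

Take $t=\lceil\alpha\rceil$, and let $k$ be the largest even integer not exceeding $K/(t+1)$. If $b=o(K)$, then $\delta\to0$, and Theorem 2 gives both lower bounds. Theorem 1 gives the linear upper bound, because $N_t=O(K^{t-1})=o(K^\alpha)$.

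To obtain a network, branch $i$ expresses $A_i^\top x^{(i)}$ through at most $N_t$ independent standard Gaussian coordinates and quantizes them. Let $\tilde\beta^\top x$ be the best predictor from $A^\top P_{\mathcal M}x$. Its coefficients in these coordinates have squared norm
$$\sum_i\tilde\beta_i^\top\Sigma_{ii}\tilde\beta_i\le\kappa\|\tilde\beta\|^2\le\kappa\|\tilde\beta\|_\Sigma^2\le\kappa .$$
Truncating and rounding each coordinate to $O(\log K)$ bits gives mean squared error at most $1/(\kappa K^2N_t)$. By Cauchy–Schwarz, the prediction changes by at most $K^{-1/2}$ in $L^2$, for every $\mathcal M$. The width is $O(K^{t-1}\log K)=o(K^\alpha)$, and no feedback is used.

If $b\ge K$, the module sends $\mathcal M$ to every present branch. Each branch returns its own term of $\beta_{\mathcal M}^\top x$, quantized in the same way to $O(\log K)$ bits. The gap tends to zero.

For the last claim, Theorem 1 with $t+1$ shows that width $N_{t+1}=O(K^t)$ suffices. By Theorem 2, a gap of at most $\varepsilon<\rho^{2t}$ forces $\delta$ to stay bounded away from zero. With $b=0$, this requires $n=\Omega(K^t)$. ∎

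### A.4 Proof of Theorem 3

Put $\mu=\rho_p^2$. Equation (2) is equivalent to
$$4\kappa\mu=pq(\kappa-1)^2(1-\mu)^2.\tag{10}$$

**Part 1.** Equip $\mathbb R^d$-valued functions of $\mathcal M$ with the inner product $\langle f,h\rangle=\mathbb E_{\mathcal M}[f^\top h]$. Norms in this part include that expectation. Let $\chi_i=(m_i-p)/\sqrt{pq}$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis of the scalar functions.

Call $f$ *free of degree $j$* if, for each $i$, its $i$-th block is a combination of the $\chi_S$ with $|S|=j$ and $i\notin S$. Let $f^+$ be obtained by multiplying each block $i$ by $\chi_i$. For free $f$ and $h$,
$$\langle f^+,h^+\rangle=\langle f,h\rangle,\qquad\langle f^+,h\rangle=0.$$

Block $i$ of $\beta_{\mathcal M}$ vanishes when $m_i=0$. By the normal equations, block $i$ of $\Sigma(\beta^\star-\beta_{\mathcal M})$ vanishes when $m_i=1$. Also, $m_i/\sqrt p=\sqrt p+\sqrt q\chi_i$ and $(1-m_i)/\sqrt q=\sqrt q-\sqrt p\chi_i$. So there are free $f_j,h_j$ of degree $j$, zero for $j\ge K$, with
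$$\beta_{\mathcal M}=\sum_{j\ge0}(\sqrt p f_j+\sqrt q f_j^+),\qquad \Sigma(\beta^\star-\beta_{\mathcal M})=\sum_{j\ge0}(\sqrt q h_j-\sqrt p h_j^+).$$

Let $\beta_j$ be the degree-$j$ part of $\beta_{\mathcal M}$. For $j\ge1$,
$$\beta_j=\sqrt q f_{j-1}^++\sqrt p f_j,\qquad \Sigma\beta_j=\sqrt p h_{j-1}^+-\sqrt q h_j .$$
With $\zeta_j=\sqrt{pq}\,\langle f_j,h_j\rangle$, this gives $\|\beta_j\|_\Sigma^2=\zeta_{j-1}-\zeta_j$. Hence $\zeta_j=\sum_{l>j}\|\beta_l\|_\Sigma^2\ge0$. Define
$$E_j=(\kappa+1)\zeta_j+\kappa p\|f_j\|^2+q\|h_j\|^2 .$$
Applying $\Sigma^2+\kappa I\preceq(\kappa+1)\Sigma$ to $\beta_{j+1}$ yields
$$E_{j+1}\le(\kappa+1)\zeta_j-\kappa q\|f_j\|^2-p\|h_j\|^2 .$$
The right side is at most $\mu E_j$ if and only if
$$(1-\mu)(\kappa+1)\zeta_j\le\kappa(q+\mu p)\|f_j\|^2+(p+\mu q)\|h_j\|^2 .$$
This follows from Cauchy–Schwarz and the AM–GM inequality, because (10) gives
$$4\kappa(q+\mu p)(p+\mu q)=4\kappa\big(pq(1-\mu)^2+\mu\big)=pq(1-\mu)^2(\kappa+1)^2 .$$
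Thus $E_t\le\mu^tE_0$.

In degree zero, $\beta_0=\sqrt pf_0$ and $\Sigma(\beta^\star-\beta_0)=\sqrt qh_0$. So $\zeta_0=\beta_0^\top\Sigma(\beta^\star-\beta_0)$, and since $\zeta_0\ge0$,
$$E_0\le\kappa\big(2\zeta_0+\|\beta_0\|_\Sigma^2+\|\beta^\star-\beta_0\|_\Sigma^2\big)=\kappa\|\beta^\star\|_\Sigma^2\le\kappa .$$
Finally, take $f=p^{-1/2}\sum_{j<t}f_j$ in (3). Then $\beta_{\mathcal M}-P_{\mathcal M}f=\sqrt pf_t+\sum_{j>t}\beta_j$, and
$$\mathbb E_{\mathcal M}\Delta_{\mathcal M}\le\kappa p\|f_t\|^2+\zeta_t\le E_t\le\kappa\mu^t .$$

**Part 2.** Use the distribution of A.2, with $k$ as in A.3. Write $\kappa_\pm=(\kappa\pm1)/2$ and $R=\kappa_+^2-(p-q)^2\kappa_-^2$, and choose
$$a=\kappa_++\frac{(p-q)\kappa_-^2}{\kappa_+},\qquad c=\kappa+1-a,\qquad w=\frac{\kappa_-\sqrt R}{\kappa_+}.$$
These numbers are positive and satisfy $ac-w^2=\kappa$.

When all $p_j$ equal $p$, each step of the recursion in Lemma 1 is the Möbius map with matrix
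$$J=\begin{pmatrix}qa&q\kappa\\p&pc\end{pmatrix},\qquad \operatorname{tr}J=\frac R{\kappa_+},\qquad \det J=\frac{pq\,\kappa_-^2R}{\kappa_+^2}.$$
Since $R-4pq\kappa_-^2=\kappa$, its eigenvalues satisfy $\lambda_1>\lambda_2>0$ and
$$\frac{4\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}=\frac{4\det J}{(\operatorname{tr}J)^2-4\det J}=\frac{pq(\kappa-1)^2}{\kappa}.$$
Comparing with (10) gives $\lambda_2/\lambda_1=\mu$.

Let $Q=\begin{pmatrix}1&0\\1&\sqrt\kappa\end{pmatrix}J^t$ and $s=\nu^2q/p$. The formula of Lemma 1, evaluated at $p_1=\dots=p_{t+1}=p$, gives the gain
$$G_t=\frac{Q_{11}}{Q_{21}}-\frac{Q_{11}s+Q_{12}}{Q_{21}s+Q_{22}}=\frac{\sqrt\kappa\,(\lambda_1\lambda_2)^t}{Q_{21}(Q_{21}s+Q_{22})}.$$
The entries of $Q$ are positive and $O_{p,\kappa}(\lambda_1^t)$. Therefore $G_t\ge c_0\mu^t$, with $c_0>0$ independent of $t$.

Draw $\mathcal M$ from the independent law. Let $\Omega$ be the event that $|p_j-p|\le k^{-1/3}$ for all $j\le t+1$. By Chebyshev's inequality, $\Pr(\Omega)\to1$. For large $k$, every $\mathcal M\in\Omega$ is regular and has $\|u\|^2\ge(2pq)^t$. By continuity, $G(\mathcal M)=G_t+o(1)$ uniformly on $\Omega$.

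Since $G\le1$, $\Delta_{\mathcal M}\ge0$ and $\mathcal I\ge0$, Lemmas 2 and 4 give
$$\mathbb E_{\mathcal M}\Delta_{\mathcal M}\ge\Pr(\Omega)\big(G_t-o(1)\big)-\frac{\kappa\,\delta}{(2pq)^t}.$$
When $n=o(K^t)$ and $b=o(K)$, we have $\delta\to0$. The right side then tends to $G_t\ge c_0\rho_p^{2t}$. ∎
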